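\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.0in]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\tilde}{\widetilde}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathcal E}
\newcommand{\Pot}{\mathcal P}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[A critical regularity for subsidies]{A critical regularity for subsidies in a mean field model of renewable capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A central planner pays $N$ renewable producers a production subsidy indexed on the aggregate capacity, in the deterministic model of Alasseur, Basei, Bertucci and Cecchin with fixed reserve and no initial capacity. The producers play the symmetric open-loop Nash equilibrium that she recommends. We ask whether her optimal cost converges to that of the mean field model. The answer depends on the H\"older exponent $\gamma$ of the admissible subsidies, the H\"older constant being unrestricted. If $\gamma\geq 2/3$, the cost converges to the mean field one, with an error $O(1/N)$. This follows from a lower bound on the margin of the producers, with the sharp constant $N/(N+1)$. If $\gamma<2/3$, it converges to a strictly lower value, the one at which the producers make no profit.
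\end{abstract}

\maketitle

\section{Introduction}

Support to renewable electricity is often indexed on the capacity already installed, the tariff being revised when the fleet passes given levels. Such schemes are usually evaluated as if no single producer could influence the tariff. This is reasonable for a given smooth scheme and a large market. But the scheme is chosen by the regulator, who may make it as steep as she likes.\\

Alasseur, Basei, Bertucci and Cecchin \cite{ABBC} describe the development of renewable capacities by a master equation. They derive it from a model with $N$ producers who bear quadratic adjustment costs and neglect their own impact. They then let a central planner pay a subsidy $\psi(K_t)$, where $K_t$ is the aggregate capacity, and compare two families of functions $\psi$. The model has been extended to heterogeneous producers in \cite{HLS} and to common noise in \cite{CW}. In \cite{CW}, the mean field equilibrium is shown to be an approximate Nash equilibrium for a given Lipschitz price, and the planner is introduced after the limit has been taken. This leaves a question aside. \emph{If the planner chooses $\psi$ freely, knowing $N$, and the producers take their impact into account, does her optimal cost converge to the mean field one?}\\

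Earlier work suggests both answers. In the presence of noise, convergence of the problem of a principal with many agents was obtained in an example in \cite{EMP}. Djete \cite{Djete} proved it for general measurable contracts, under non-degenerate individual and common noises. On the other hand, it is known since Holmstr\"om \cite{Holm} that a penalty for missing an aggregate target can make every agent pivotal. Agents then need not become negligible, see \cite{LP}, and the incentives of the leader may have no mean field limit, see \cite{SBB}. Our model has no noise, so that the second answer may seem the likely one, and it is correct if $\psi$ can also depend on the date (Remark \ref{rem:date}). However, a function of the capacity alone contains no deadline. A producer who builds less only delays the others, as in dynamic contribution games \cite{Geo}.\\

In this paper, we show that both answers occur and we locate the boundary between them. We work with a fixed reserve, no initial capacity and symmetric open-loop equilibria, among which the planner chooses. If $\psi$ must be H\"older continuous with exponent $\gamma\geq 2/3$, the mean field model gives the right cost up to $O(1/N)$. This requires neither noise nor any bound on the H\"older constant. For instance, smooth approximations of a step tariff, however steep, bring nothing in the limit. If $\gamma<2/3$, the planner can take away the whole profit of the producers in the limit, and the mean field model overestimates her cost. We also find that, for $\gamma\geq2/3$ and when levies are allowed, a monopoly is the cheapest market to subsidize. This reverses the comparison made in \cite{ABBC} for constant subsidies.\\

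Mathematically, $2/3$ is the exponent from which equilibria satisfy an energy identity. The situation resembles Onsager's threshold for the Euler equations \cite{CET,Isett}, and as in \cite{CET} the defect is controlled by the increments of the velocity. We also use the comparison method of \cite{GG} for non-differentiable functionals, and the fictitious objective of an oligopoly \cite{Slade}. Our construction below $2/3$ places a Cantor function on a set of critical values, in the spirit of Whitney's example \cite{Whitney}. We know of no earlier regularity threshold of this kind for the limit of a planner's problem.\\

Section \ref{sec:model} presents the model and the main result. Section \ref{sec:regular} treats the exponents $\gamma\geq 2/3$ and the monopoly, and Section \ref{sec:rough} the exponents $\gamma<2/3$.

\section{Subsidies to finitely many producers}
\label{sec:model}

\subsection{The model}
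The following positive parameters are those of \cite{ABBC}: the discount rate $r$, the decay rate $\delta$, the costs $\alpha$ of installation and $c$ of production, and the number $h$ of hours of production per year. The spot price is $p/(K_t+\epsilon)$, where $\epsilon>0$ includes the fixed reserve. We write
\[
\av{f}=\int_0^\infty e^{-rt}f_t\,dt,\qquad \nu=\delta(r+\delta).
\]
Let $\mathcal H$ be the space of locally absolutely continuous paths with $S_0=0$ and $\langle S^2+\dot S^2\rangle<\infty$, and let $\mathcal A$ be the cone of its nonnegative elements. We use the scalar product $(\cdot,\cdot)$ associated with
\[
\|S\|^2=\langle(\dot S+\delta S)^2\rangle=\langle\dot S^2+\nu S^2\rangle .
\]
We have $\sup_t e^{-rt}S_t^2\leq C\|S\|^2$, and expanding $\langle(\dot S-\frac r2S)^2\rangle\geq0$ gives $\|S\|^2\geq(\nu+r^2/4)\langle S^2\rangle$.

For $\gamma\in(0,1]$, a \emph{subsidy of exponent $\gamma$} is a function $\psi:[0,\infty)\to\mathbb R$, with at most linear growth, which is $\gamma$-H\"older continuous on bounded intervals. It is paid per year and per unit of capacity, and a negative value is a levy.

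Producer $i$ chooses a capacity $S^i\in\mathcal A$, with installation rate $y^i=\dot S^i+\delta S^i$, and $K=\sum_iS^i$. Its reward is
\[
\av{S^i\Big(\frac{hp}{K+\epsilon}-hc+\psi(K)\Big)-\alpha y^i-\frac{N}{2\lambda}(y^i)^2},
\]
where $\lambda>0$ and the adjustment cost is scaled as in \cite{ABBC}. As in the monopoly model of that paper, we do not take the positive part of the operating margin. Define the missing money $g$ and the rescaled \emph{margin} $\chi$ by
\[
g(k)=hc+(r+\delta)\alpha-\frac{hp}{k+\epsilon},\qquad \chi=\lambda(\psi-g).
\]
Choosing $\psi$ amounts to choosing $\chi$ in the same class. If each of the other producers holds $K/N$, the reward of a producer who holds $S$ is $J_K(S)/\lambda$, where
\[
J_K(S)=\av{S\,\chi\big(S+\tfrac{N-1}{N}K\big)}-\frac N2\|S\|^2 .
\]
We call $K\in\mathcal A$ an \emph{$N$-equilibrium} if $K/N$ maximizes $J_K$ on $\mathcal A$. These are the aggregates of the symmetric open-loop Nash equilibria. We call $K$ a \emph{competitive equilibrium} if it maximizes $S\mapsto\av{S\chi(K)}-\frac12\|S\|^2$ on $\mathcal A$. This is the mean field model, in which the producers take $K$ as given.\\

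\textbf{The planner.} She weighs the subsidies against the distance to a target $\bar k>0$. In \cite{ABBC} this distance is measured at the stationary state. We measure it along the path, so that postponing the transition has a cost. For a weight $\mu>0$, her cost is
\begin{equation}\label{cost}
\av{K\psi(K)+\mu(K-\bar k)^2}=\frac1\lambda\av{K\chi(K)}+\av{M(K)},\qquad M(k)=kg(k)+\mu(k-\bar k)^2 .
\end{equation}
Note that $M''\geq2\mu$. We assume throughout that $M'(0)<0$, which means that some capacity is worth building.

Let $V_N^\gamma$ be the infimum of \eqref{cost} over all subsidies of exponent $\gamma$ and all their $N$-equilibria. Thus the planner recommends the equilibrium, as in \cite{EMP,Djete}. Let $V_\infty$ be the same infimum for competitive equilibria. We shall see that it does not depend on $\gamma$.

\subsection{Two benchmarks and the main result}
For $\theta>0$, set
\begin{equation}\label{Vtheta}
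\V(\theta)=\inf_{K\in\mathcal A}\Big\{\frac\theta\lambda\|K\|^2+\av{M(K)}\Big\}.
\end{equation}
The total adjustment cost is $\|K\|^2/(2\lambda)$. Hence $\V(1/2)$ is the cost of a planner who dictates the path and merely reimburses the producers.

\begin{lem}\label{lem:path}
Let $\pi=-\lambda M'/(2\theta)$. There exist $k_\infty>0$ and a smooth decreasing function $w$ on $[0,k_\infty]$, with $w(k_\infty)=0$, such that
\begin{equation}\label{eq:w}
rw-ww'+\nu k=\pi>0\quad\text{on }[0,k_\infty].
\end{equation}
The solution of $\dot K=w(K)$, $K_0=0$, is the minimizer in \eqref{Vtheta}, and for all $u\in\mathcal H$
\begin{equation}\label{hardy}
(K,u)=\av{\pi(K)u},\qquad \av{\frac{\pi(K)}{K}\,u^2}\leq\|u\|^2 .
\end{equation}
The function $\V$ is concave and strictly increasing.
\end{lem}

\begin{proof}
The Euler equation is $\ddot K=r\dot K+\nu K-\pi(K)$. Since $\pi(0)>0$ and $\pi'<0$, it has a unique rest point $k_\infty>0$, which is a saddle, and $\pi\geq\nu k_\infty$ on $[0,k_\infty]$. The stable manifold is locally a graph $\dot K=w(K)$, where $w$ solves \eqref{eq:w} and $w'(k_\infty)<0$. We continue $w$ to the left. At the first zero of $w'$ that we met, we would have $ww''=\nu-\pi'>0$, which is impossible since $w'<0$ on its right. So $w$ stays decreasing and positive, and it extends to $k=0$ because $|w'|\leq r+C/w$.

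The Euler equation gives the first part of \eqref{hardy}, and $K$ is the minimizer by strict convexity. If $u$ has compact support in $(0,\infty)$, the test function $u^2/K$ gives
\[
\av{\pi(K)u^2/K}=\|u\|^2-\langle(\dot u-u\dot K/K)^2\rangle .
\]
The second part follows by density and Fatou's lemma. Finally, $\V$ is a minimum of affine functions of $\theta$, and the minimizers are nonzero.
\end{proof}

\begin{prop}\label{prop:easy}
For every $\gamma\in(0,1]$ we have $V_\infty=\V(1)$. Moreover $V_N^\gamma\geq\V(1/2)$ for all $N$, and $V_N^\gamma\leq \V(1)+C/N$ for $N$ large.
\end{prop}

\begin{proof}
In an $N$-equilibrium, comparison with $S=0$ gives $\av{K\chi(K)}\geq\frac12\|K\|^2$. In a competitive equilibrium, comparison with the multiples of $K$ gives $\av{K\chi(K)}=\|K\|^2$. Thus $V_N^\gamma\geq\V(1/2)$ and $V_\infty\geq\V(1)$.

Take now $K$ and $\pi$ from Lemma \ref{lem:path} with $\theta=1$. Modify $\pi$ beyond $k_\infty$ so that it is smooth, nonnegative and compactly supported. By \eqref{hardy}, $K$ is a competitive equilibrium for $\chi=\pi$, whence $V_\infty=\V(1)$. For $N$ producers, let
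\[
\chi(k)=N\int_0^1x^{N-1}\pi(kx)\,dx .
\]
Then $\chi+k\chi'/N=\pi$, so the derivative of $J_K$ at $K/N$ vanishes. The quantity $|\chi'|+k|\chi''|$ is bounded uniformly in $N$. Hence, for $N$ large and all $x\geq0$, the function $s\mapsto s\chi(s+x)-N\nu s^2/2$ is concave on $[0,\infty)$. So $J_K$ is concave and $K$ is an $N$-equilibrium. We conclude since $|\chi-\pi|\leq C/N$ on $[0,k_\infty]$.
\end{proof}

In the mean field model the planner thus pays the adjustment cost twice, the second time as a profit of the producers. Our main result says when she can avoid it.

\begin{thm}\label{thm:main}
\begin{enumerate}
\item[(i)] If $2/3\leq\gamma\leq1$, then $V_N^\gamma\geq\V\big(\frac N{N+1}\big)$ for all $N\geq1$, and $V_N^\gamma=V_\infty+O(1/N)$.
\item[(ii)] If $0<\gamma<2/3$, then $\lim_{N\to\infty}V_N^\gamma=\V(1/2)<V_\infty$.
\end{enumerate}
\end{thm}

The two parts are proved in Sections \ref{sec:regular} and \ref{sec:rough}. The upper bounds use margins $\chi\geq0$. So if $g(0)\geq0$, the theorem remains true when levies are forbidden. This inequality holds for the calibration of \cite{ABBC} with a reserve of 70 GW.

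\begin{rem}\label{rem:date}
There is no such threshold if the subsidy may depend on the date. Take $K$ and $\pi$ from Lemma \ref{lem:path} with $\theta=1/2$, and let $\chi(t,k)=\frac{\pi(K_t)}{2K_t}(Nk-(N-1)K_t)^+$ for $t>0$. Then $J_K(S)=\frac N2\big(\av{\pi(K)S^2/K}-\|S\|^2\big)\leq0=J_K(K/N)$. The planner obtains $\V(1/2)$ for every $N$, by the mechanism of \cite{Holm}.
\end{rem}

\subsection{The gain from a deviation}
Both parts of the theorem rest on the potential
\[
\Pot(K)=\av{\Pi(K)}-\frac12\|K\|^2,\qquad \Pi(k)=\frac kN\chi(k)+\frac{N-1}{N}\int_0^k\chi(x)\,dx .
\]

\begin{lem}\label{lem:dev}
Let $K,S\in\mathcal A$, $u=S-K/N$ and $\tilde K=K+u$. Then
\begin{equation}\label{dev}
J_K(S)-J_K(K/N)=\Pot(\tilde K)-\Pot(K)-\frac{N-1}2\|u\|^2+\frac{N-1}N\av{B},
\end{equation}
where $B=u\chi(\tilde K)-\int_K^{\tilde K}\chi(x)\,dx$. Suppose in addition that
\begin{equation}\label{Pi}
\Pi(k)=\frac12v(0)^2-\frac12v(k)^2+r\int_0^kv(x)\,dx+\frac\nu2k^2-F(k),
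\end{equation}
with $v$ continuous of at most linear growth and $F$ bounded. Then, for every $K\in\mathcal A$,
\begin{equation}\label{calib}
\Pot(K)=\frac{v(0)^2}{2r}-\frac12\langle(\dot K-v(K))^2\rangle-\av{F(K)} .
\end{equation}
\end{lem}

\begin{proof}
The first formula follows from
\begin{align*}
S\chi(\tilde K)-\tfrac KN\chi(K)&=\Pi(\tilde K)-\Pi(K)+\tfrac{N-1}NB,\\
N\|S\|^2-N\|K/N\|^2&=\|\tilde K\|^2-\|K\|^2+(N-1)\|u\|^2 .
\end{align*}
For the second one, an integration by parts gives $\langle\dot Kv(K)\rangle=r\langle\int_0^Kv\rangle$.
\end{proof}

\section{Subsidies of exponent at least \texorpdfstring{$2/3$}{2/3}}
\label{sec:regular}

\subsection{An energy identity}
As $\chi$ need not be differentiable, the adjoint equation of \cite{ABBC} is not available. We replace it by its first integral.

\begin{prop}\label{prop:energy}
Let $\gamma\geq2/3$ and let $K\neq0$ be an $N$-equilibrium. Then $K$ is $C^1$ and nondecreasing, and
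\begin{equation}\label{energy}
\Pi(K_t)+\frac12\dot K_t^2-\frac\nu2K_t^2-r\int_0^t\dot K_s^2\,ds\quad\text{is constant on }\{t:K_t>0\}.
\end{equation}
\end{prop}

\begin{proof}
We may take $\gamma=2/3$. In this proof the constants may depend on $N$, $\chi$, $K$ and on a bounded time interval. We use Campanato's criterion \cite{Camp}: if $0<\beta<1$ and $\inf_{b\in\mathbb R}\int_I|f-b|^2\leq C|I|^{1+2\beta}$ for all subintervals $I$ of a compact interval, then $f$ is $\beta$-H\"older continuous there.

\emph{Step 1: $\dot K$ is locally $\frac12$-H\"older.} Let $I=[s,s+\tau]$. Define $S$ by replacing $K/N$, on $I$, with the function $b_1+b_2e^{rt}$ having the same values at the endpoints. This function is monotone, so $S\in\mathcal A$. Let $u=S-K/N$, $\tilde K=K+u$ and $E=\int_I\dot u^2$. Since $e^{-rt}\dot S$ is constant on $I$, we have $\int_Ie^{-rt}\dot S\dot u=0$. The inequality $J_K(S)\leq J_K(K/N)$ therefore gives
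\begin{equation}\label{compare}
E\leq C\tau\|u\|_\infty+C\Big|\int_Ie^{-rt}K\big(\chi(\tilde K)-\chi(K)\big)dt\Big| .
\end{equation}
As $u$ is bounded and $\|u\|_\infty\leq(\tau E)^{1/2}$, we get $E\leq C\tau(\tau E)^{1/3}$, that is, $E\leq C\tau^2$. On $I$, the function $e^{-rt}\dot K$ differs from a constant by $-Ne^{-rt}\dot u$. Campanato's criterion gives the claim. It follows that $|\dot u|\leq C\tau^{1/2}$ and $|u|\leq C\tau^{3/2}$ on $I$.

\emph{Step 2: $\dot K$ is locally $\frac7{12}$-H\"older on $\{\dot K\neq0\}$.} Let $I$ lie in a fixed compact interval where $\dot K\neq0$, and put $\chi_0=\chi-\chi(K_s)$. On $I$, both $\chi_0(K)$ and $\chi_0(\tilde K)$ are $O(\tau^{2/3})$, and both paths have speed $\dot K_s+O(\tau^{1/2})$. They have the same endpoints, so that $\int_I\chi_0(K)\,dK=\int_I\chi_0(\tilde K)\,d\tilde K$. Hence
\[
\dot K_s\int_I\big(\chi(\tilde K)-\chi(K)\big)dt=O(\tau^{1+2/3+1/2}).
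\]
Since $|\chi(\tilde K)-\chi(K)|\leq C\tau$, freezing the factor $e^{-rt}K$ in \eqref{compare} produces an error $O(\tau^3)$. Thus $E\leq C\tau^{13/6}$, and we apply the criterion again.

\emph{Step 3: a change of time.} Let $\zeta$ be smooth with compact support in $\{K>0\}$. For small $\xi$, set $\tilde K_t=K_{t+\xi\zeta_t}$ and $u=\tilde K-K$. Then $u=O(\xi)$ and $K/N+u\in\mathcal A$. Consider
\[
|\dot K_{t+\xi\zeta_t}-\dot K_t|^2/|\xi| .
\]
This quotient is bounded, by Step 1. It tends to $0$ where $\dot K_t\neq0$, by Step 2. It also tends to $0$ at every density point $t$ of $\{\dot K=0\}$, by Step 1, because $t+\xi\zeta_t$ is at distance $o(\xi)$ from this set. Dominated convergence gives $\|u\|^2=o(\xi)$. Also $|B|\leq C|u|^{5/3}$, so \eqref{dev} yields $\Pot(\tilde K)-\Pot(K)\leq o(|\xi|)$.

The change of variable $t\mapsto t+\xi\zeta_t$ shows that $\Pot(\tilde K)$ is differentiable in $\xi$. Its derivative at $0$ must vanish. With $Y=\Pi(K)-\frac\nu2K^2$, this reads
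\[
\av{r\zeta\big(Y-\tfrac12\dot K^2\big)-\dot\zeta\big(Y+\tfrac12\dot K^2\big)}=0 .
\]
Thus $\frac d{dt}(Y+\frac12\dot K^2)=r\dot K^2$ on each component of $\{K>0\}$.

\emph{Step 4: monotonicity.} If $s<t$ lie in the closure of a component and $K_s=K_t$, then Step 3 gives
\begin{equation}\label{return}
\dot K_t^2\geq2r\int_s^t\dot K^2 .
\end{equation}
At a finite right endpoint of a component we would have $\dot K=0$, since $K$ is nonnegative and $C^1$. This contradicts \eqref{return}. So $\{K>0\}$ is a half-line, and \eqref{energy} holds.

Suppose that $\dot K_{t_1}<0$, and let $s_1<t_1$ be the first time at which $K$ takes the value $K_{t_1}$. As long as $\dot K$ stays negative after $t_1$, the current value of $K$ was already taken by time $s_1$. By \eqref{return}, $\dot K^2$ then stays above $2r\int_{s_1}^{t_1}\dot K^2>0$. So $K$ eventually becomes negative, which is absurd.
\end{proof}

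\subsection{The margin of the producers}

\begin{thm}\label{thm:margin}
For every $N\geq1$, every subsidy of exponent $\gamma\geq2/3$ and every $N$-equilibrium,
\begin{equation}\label{margin}
\av{K\chi(K)}\geq\frac N{N+1}\|K\|^2 .
\end{equation}
Equivalently, the profit of the producers is at least $\frac{N-1}{N+1}$ times their adjustment cost. The constant is optimal for every $N$.
\end{thm}

\begin{proof}
We may assume $K\neq0$, so that $\{K>0\}=(s_0,\infty)$. On this half-line, set
\[
a=\frac{\dot K}K\geq0,\qquad Z=\frac{N+1}NK\chi(K)+\frac{N+1}2\dot K^2-\nu K^2,\qquad q(x)=rx+\frac{N-1}2x^2 .
\]
By \eqref{energy} and the definition of $\Pi$, the function $Z$ is $C^1$, with
\begin{align*}
\dot Z&=(N+1)r\dot K^2-(N-1)\dot K\Big(\frac{N+1}N\chi(K)-\nu K\Big)\\
&=(N+1)\,a\,q(a)K^2-(N-1)\,aZ .
\end{align*}
Hence $K^{N-1}Z$ is nondecreasing. It is nonnegative at $s_0$, so $Z\geq0$. We can then write $Z=K^2q(b)$, with $b\geq0$ of class $C^1$. By convexity of $q$,
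\[
q'(b)\,\dot b=(N+1)\,a\,\big(q(a)-q(b)\big)\geq(N+1)\,a\,q'(b)(a-b),
\]
and thus $\dot b\geq(N+1)a(a-b)$. Consequently
\begin{align*}
\frac{N+1}NK\chi(K)-\dot K^2-\nu K^2+e^{rt}\frac d{dt}\big(e^{-rt}K^2b\big)
&=K^2\Big(q(b)-\frac{N+3}2a^2+(2a-r)b+\dot b\Big)\\
&\geq\frac{N-1}2K^2(a-b)^2\geq0 .
\end{align*}
For $s_0<s<T$, we obtain
\[
\int_s^Te^{-rt}\Big(\frac{N+1}NK\chi(K)-\dot K^2-\nu K^2\Big)dt\geq-e^{-rT}K_T^2b_T\geq-\frac1re^{-rT}Z_T .
\]
Since $\av Z<\infty$, the right-hand side tends to $0$ along a sequence $T\to\infty$. This proves \eqref{margin}.

For optimality, let $0<\beta<r/2$ and $\beta_1=\beta(r-\beta)<r^2/4$, and take
\[
K_t=e^{\beta t}-1,\qquad \chi(k)=\beta_1+\frac N{N+1}(\nu+\beta_1)k .
\]
Then $-\ddot K+r\dot K+\nu K=\chi(K)+K\chi'(K)/N$, so $K/N$ is a critical point of $J_K$. This quadratic functional is concave because $\|S\|^2\geq(\nu+r^2/4)\langle S^2\rangle$. So $K$ is an $N$-equilibrium, and $\|K\|^2=\beta_1\av K+(\nu+\beta_1)\langle K^2\rangle$. As $\beta\to r/2$, $\av K$ stays bounded while $\langle K^2\rangle\to\infty$. Hence $\av{K\chi(K)}/\|K\|^2\to N/(N+1)$.
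\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (i)]
By \eqref{cost}, \eqref{margin} and the concavity of $\V$,
\[
V_N^\gamma\geq\V\Big(\frac N{N+1}\Big)\geq\V(1)-\frac2{N+1}\big(\V(1)-\V(1/2)\big).
\]
The upper bound is in Proposition \ref{prop:easy}.
\end{proof}

\textbf{Monopoly.} With a constant subsidy, a monopoly needs more support than a competitive market to reach a given target \cite{ABBC}. The ranking changes when the planner chooses $\psi$ freely, levies included.

\begin{prop}
If $\gamma\geq2/3$ and $N\geq2$, then $V_1^\gamma=\V(1/2)<\V(2/3)\leq\min(V_N^\gamma,V_\infty)$.
\end{prop}

\begin{proof}
Only $V_1^\gamma\leq\V(1/2)$ remains to be shown. Take $w$ from Lemma \ref{lem:path} with $\theta=1/2$. For small $\xi>0$, let $v$ be smooth and bounded, with $v(0)=\xi$, $\xi\leq v\leq w(0)$ on $[0,\xi^2]$, and $v=w$ on $[\xi^2,k_\infty]$. Define $\Pi$ by \eqref{Pi} with $F=0$, and let $\chi=\Pi/k$, which is smooth. For $N=1$ we have $J_K=\Pot$. By \eqref{calib}, the solution of $\dot K=v(K)$ is an equilibrium, and $\av{K\chi(K)}=\frac12\|K\|^2+\xi^2/(2r)$. This path crosses $[0,\xi^2]$ in a time at most $\xi$, so its cost \eqref{cost} tends to $\V(1/2)$ as $\xi\to0$.
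\end{proof}

\section{Subsidies of exponent below \texorpdfstring{$2/3$}{2/3}}
\label{sec:rough}

We now fix $\gamma<2/3$. Over most of the transition, the margin will be zero except near some milestones, where it is very high. The producers pause together at each milestone to collect it. A producer who builds less shifts the aggregate capacity, so that the pause takes place away from the milestone and the bonus is lost. In this way the plans of the others supply the missing deadline. The difficulty is to rule out small deviations as well, and for this the energy identity \eqref{energy} has to fail.

\subsection{Construction of the subsidy}

\textbf{The profile of a milestone.} Let $\sigma=2^{-1/\gamma}$. The condition $\gamma<2/3$ is equivalent to
\begin{equation}\label{sigma}
2\sqrt2\,\sigma<1 .
\end{equation}
We call $[0,1]$ the \emph{block} of generation $0$. A block of generation $n$ is a closed interval of length $\sigma^n$. Its two \emph{children}, the blocks of generation $n+1$, are the intervals of length $\sigma^{n+1}$ which have its midpoint as an endpoint. Its two \emph{flanks} are the remaining closed intervals, of length $(\frac12-\sigma)\sigma^n$. Define $\omega:\mathbb R\to[0,1]$ by
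\[
\omega(x)^2=\begin{cases}(2\sigma)^{-n}\dist(x,\partial L)&\text{if $x$ lies in a flank $L$ of generation $n$},\\ \min\big(1,\dist(x,[0,1])\big)&\text{if }x\notin[0,1],\end{cases}
\]
and $\omega=0$ on the remaining null set. Let $\Phi:\mathbb R\to[0,1]$ be the continuous nondecreasing function which increases by $2^{-n}$ across each block of generation $n$. It is constant on each flank.

Both $\omega^2$ and $\Phi$ are $\gamma$-H\"older. For $\omega^2$, this is because it vanishes at the ends of each flank and has slope $\pm\sigma^{n(\gamma-1)}$ on a flank of generation $n$. For $\Phi$, an interval of length $\sigma^n$ meets the interiors of at most two blocks of generation $n$, and $2^{-n}=\sigma^{n\gamma}$. Finally, $\int_Ldx/\omega$ is a constant multiple of $(\sqrt2\sigma)^n$. So $1/\omega$ is locally integrable, by \eqref{sigma}.\\

\textbf{The parameters.} Let $K^\circ$ be the minimizer given by Lemma \ref{lem:path} for $\theta=1/2$, with its $w$, $\pi$ and $k_\infty$. Fix $\eta\in(0,1)$ and $k_*\in(0,k_\infty)$, and let $t_*$ be the time at which $K^\circ$ reaches $k_*$. Let $d>0$ be such that $k_*/d$ is an integer. For $1\leq j<k_*/d$, set
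\[
k_j=jd,\quad w_j=w(k_j),\quad m_j=\frac{d\,\pi(k_j)}{w_j},\quad \ell_j=\frac{d^{3/2}k_j}N,\quad T_j=(1+\eta)\frac{m_jk_j}{Nw_j^2}.
\]
\emph{We always take $d$ small, and then $N$ large depending on $d$.} Constants $C$, and those implied by $\asymp$, depend neither on $d$ nor on $N$. Constants $A$ may depend on $d$ but not on $N$. We write $o(1)$ for a quantity which tends to $0$ when $N\to\infty$ and then $d\to0$. All estimates are uniform in $j$ and in the deviations considered. Note that $m_j\asymp d$ and $T_j\asymp\ell_j/\sqrt d$.

The $j$-th \emph{milestone} is the interval $\Gamma_j=[k_j-\ell_j,k_j+2\ell_j]$. Its blocks and flanks are the images of the previous ones by $x\mapsto k_j+\ell_jx$. Let
\[
\Omega(k)=\prod_j\omega\Big(\frac{k-k_j}{\ell_j}\Big),\qquad F(k)=\sum_jm_jw_j\,\Phi\Big(\frac{k-k_j}{\ell_j}\Big).
\]

\textbf{The margin.} On $[0,k_*]$, we define $z>0$, $v$ and $\chi$ by
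\begin{equation}\label{z}
\begin{gathered}
v=\Omega z,\qquad \chi=\frac N{2k}(1-\Omega^2)z^2,\\
\frac12z(k)^2=\frac12w(0)^2+\int_0^k\Big(rv+\nu x-\frac{N-1}N\chi\Big)dx-F(k).
\end{gathered}
\end{equation}
This is an ordinary differential equation for $z^2/2+F$. Outside the milestones we have $\chi=0$ and $v=z$. As long as $w/2\leq z\leq2w$,
\begin{equation}\label{chibound}
0\leq\chi\leq Cd^{3/2}/\ell_j\ \text{ on }\Gamma_j,\qquad \int_{\Gamma_j}\chi\leq Cd^{3/2}.
\end{equation}
There are fewer than $k_*/d$ milestones, and $|F(k)-\int_0^k\pi|\leq Cd$. Comparing \eqref{z} with the integrated form of \eqref{eq:w}, we get $|z^2-w^2|(k)\leq C\sqrt d+C\int_0^k|z^2-w^2|$. By Gronwall's lemma, the solution exists on $[0,k_*]$, where it satisfies \eqref{chibound} and
\begin{equation}\label{zw}
|z-w|\leq C\sqrt d .
\end{equation}
For $k\geq k_*$, with $X=v(k_*)+\delta k_*$, we set
\[
v(k)=X-\delta k,\qquad\chi(k)=(r+\delta)X\big(1-(k_*/k)^N\big).
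\]
The function $\chi$ is nonnegative, bounded and $\gamma$-H\"older. Identity \eqref{Pi} holds on $[0,k_*]$ by \eqref{z}. It also holds beyond $k_*$, where both sides have derivative $(r+\delta)X$.\\

\textbf{The path.} Let $K$ start from $0$ and increase at speed $v(K)$, with the following pauses in each $\Gamma_j$:
\begin{itemize}
\item a \emph{long pause}, of duration $T_j$, at the midpoint of the block of generation $0$;
\item a pause of duration $\tau_n=(\sqrt2\sigma)^n\ell_j$ at the midpoint of each block of generation $n\geq1$.
\end{itemize}
More precisely, $K$ reaches the level $k<X/\delta$ at the time $\int_0^kdx/v$ plus the durations of the pauses below $k$. By \eqref{sigma}, the time spent in the interior of a block of generation $n\geq1$ is $\asymp\tau_n$, and the time spent in $\Gamma_j$ is at most $T_j+C\ell_j$. The path is Lipschitz and $v$ vanishes at the midpoints. We have $\dot K=v(K)$ almost everywhere, since the zeros of $v$ form a null set and $\dot K=0$ almost everywhere on the preimage of a null set.

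Let $t_j$ be the beginning of the $j$-th long pause, and $t_0=0$. The total time spent in the milestones is at most $A/N$, so \eqref{zw} gives
\begin{equation}\label{times}
t_j-t_{j-1}=(1+o(1))\,d/w_j .
\end{equation}
In particular $K^\circ$ reaches $k_j$ at time $(1+o(1))t_j$, and $K=K^\circ+o(1)$ on $[0,t_*]$.

\begin{lem}\label{lem:bill}
The cost \eqref{cost} of this subsidy along $K$ is at most $\V(1/2)+C_0(\eta+e^{-rt_*})+o(1)$, where $C_0$ does not depend on $\eta$ or $k_*$.
\end{lem}

\begin{proof}
During the $j$-th long pause we have $K\chi(K)=Nz^2/2$. Its contribution to $\av{K\chi(K)}$ is therefore $(1+o(1))\frac{1+\eta}2e^{-rt_j}m_jk_j$. The rest of $\Gamma_j$ contributes at most $CN\ell_j\leq Cd^{3/2}$. By \eqref{times} and \eqref{hardy}, the sum over $j$ is
\[
\frac{1+\eta}2\int_0^{t_*}e^{-rt}K^\circ\pi(K^\circ)\,dt+o(1)\leq\frac{1+\eta}2\|K^\circ\|^2+o(1).
\]
Beyond $k_*$ we have $K\leq X/\delta$ and $\chi\leq(r+\delta)X$, with $X\leq w(0)+1+\delta k_\infty$. Finally, $M(K)=M(K^\circ)+o(1)$ on $[0,t_*]$.
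\end{proof}

\subsection{The path is an equilibrium}
Throughout this subsection, $S\in\mathcal A$ satisfies $J_K(S)\geq J_K(K/N)$, and we write $u=S-K/N$ and $\tilde K=K+u$. We shall prove that $u=0$. The peaks of $\chi$ are of order $N$, so we first check that a producer does not gain by reaching them alone.

\begin{lem}\label{lem:apriori}
We have $\|u\|\leq A/N$.
\end{lem}

\begin{proof}
Let $O=\frac{N-1}NK$, so that $\tilde K=S+O$. Let $Z_j=\{t:\tilde K_t\in\Gamma_j\}$, and let $G$ be the set of times at which $K$ lies in a milestone. We have $|G|\leq A/N$ and $\chi\leq AN$, while $\chi\leq C$ beyond $k_*$. So the times in $G$, and those at which $\tilde K\geq k_*$, contribute at most $A\|S\|$ to the revenue $\langle S\chi(\tilde K)\rangle$.

On $Z_j$ we have $K_t\leq k_j+A/N$. Since $w$ is decreasing, it follows that $t\leq(1+o(1))k_j/w_j$ on $Z_j$, and that $\dot O\geq(1-o(1))w_j$ on $Z_j\setminus G$. As $\dot O\geq0$ everywhere,
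\[
\int_{Z_j\setminus G}e^{-rt}S\chi(\tilde K)\,dt\leq(1+o(1))\frac{Nw_j}{2k_j}\int_{Z_j}e^{-rt}S\,(d\tilde K-dS).
\]
The measure $\mathbf 1_{Z_j}d\tilde K$ is the differential of the projection of $\tilde K$ on $\Gamma_j$, whose oscillation is at most $3\ell_j$. An integration by parts gives $|\int_{Z_j}e^{-rt}S\,d\tilde K|\leq A\ell_j\|S\|$. Summing over the disjoint sets $Z_j$, and writing $\dot S^-$ for the negative part of $\dot S$, we find
\[
\langle S\chi(\tilde K)\rangle\leq N\langle S\dot S^-/t\rangle+A\|S\| .
\]
Now $4S\dot S^-/t\leq(\dot S-S/t)^2=\dot S^2-\frac d{dt}(S^2/t)$, and $S_t^2/t\to0$ as $t\to0$. Hence $\langle S\dot S^-/t\rangle\leq\frac14\|S\|^2$. Since $\chi\geq0$,
\[
-\frac{\|K\|^2}{2N}\leq J_K(K/N)\leq J_K(S)\leq A\|S\|-\frac N4\|S\|^2,
\]
which gives $\|S\|\leq A/N$.
\end{proof}

\textbf{Reduction to the milestones.} By the lemma, $|u|\leq A_0/N$ on $[0,t_*+2]$, for some $A_0$ independent of $N$. The time windows
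\[
W_j=\{t:|K_t-k_j|<3\ell_j+A_0/N\}
\]
are disjoint and have length at most $A/N$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{osc}
\operatorname{osc}_{W_j}u\leq AN^{-3/2}=o(1)\,\ell_j .
\end{equation}
Write $\Delta v=v(\tilde K)-v(K)$ and $\Delta F=F(\tilde K)-F(K)$. Lemma \ref{lem:dev} gives
\[
J_K(S)-J_K(K/N)=-\frac12\langle(\dot u-\Delta v)^2\rangle-\av{\Delta F}-\frac{N-1}2\|u\|^2+\frac{N-1}N\av B .
\]

Outside the windows, the segment between $K_t$ and $\tilde K_t$ meets no milestone. For $t\geq t_*+2$ this is because $K_t\geq k_*$ and $\tilde K\geq\frac{N-1}NK$. So, outside the windows, $\Delta F=0$ and $B$ only involves the part of $\chi$ beyond $k_*$, where $0\leq\chi'(k)\leq CN(k_*/k)^N$. Using again $\tilde K\geq\frac{N-1}NK$, we get there
\[
|B|\leq Cu^2\cdot N\min\big(1,(k_*/K)^N\big)\mathbf 1_{\{K\geq k_*-A_0/N\}} .
\]
The path $K$ crosses $k_*$ at a speed at least $1/C$. Hence the factor which multiplies $Cu^2$ has integral at most $A$ on $[0,t_*+2]$, and is at most $1$ afterwards. These times thus contribute at most $A\|u\|^2$ to $\av B$.

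Since $(\dot u-\Delta v)^2\geq(1-d)(\Delta v)^2-\dot u^2/d$, we obtain, for $N$ large,
\begin{equation}\label{reduction}
0\leq J_K(S)-J_K(K/N)\leq-\frac{(1-d)N}2\|u\|^2+\sum_j\Lambda_j,
\end{equation}
where
\[
\Lambda_j=\int_{W_j}e^{-rt}\Big(|\Delta F|+|B|-\frac{1-d}2(\Delta v)^2-\dot u^2\Big)dt .
\]
On $W_j$ the discount factor is $(1+o(1))e^{-rt_j}$. In the next two lemmas we fix $j$ and write
\[
\ell=\ell_j,\qquad D=\sup_{W_j}|u|,\qquad \kappa=\tfrac12\big(\tfrac12-\sigma\big)\sigma^2,\qquad \E(I)=\int_I\big(\dot u^2+(\Delta v)^2\big)dt .
\]
The first lemma says that a small shift is detected by the pauses of the corresponding generation.

\begin{lem}\label{lem:small}
If $D\leq\kappa\ell$, then $\int_{W_j}(|\Delta F|+|B|)\,dt\leq C\sqrt d\,\E(W_j)$. In particular $\Lambda_j\leq0$.
\end{lem}

\begin{proof}
For a block $Q$ of generation $n\geq1$, let $I_Q$ be the time interval during which $K$ is in the interior of $Q$, so that $|I_Q|\asymp\tau_n$. For the block of generation $0$, let $I_Q=\{t:|K_t-k_j|<3\ell\}$ and $\tau_0=\ell$. In this case $|I_Q|\leq C\ell/\sqrt d$, and $\Delta F=B=0$ on $W_j\setminus I_Q$. In all cases $I_Q$ contains a pause, of duration at least $\tau_n$, at the midpoint of $Q$. With $D_Q=\sup_{I_Q}|u|$, we claim that
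\begin{equation}\label{poincare}
D_Q\leq\kappa\sigma^{n-1}\ell\quad\Longrightarrow\quad D_Q^2\leq C|I_Q|\,\E(I_Q).
\end{equation}
If $|u|\leq D_Q/2$ somewhere in $I_Q$, this follows from the Cauchy--Schwarz inequality. Otherwise, consider the pause at the midpoint. There $v(K)=0$, and $\tilde K$ lies in the nearer half of an adjacent flank of generation $n+1$. Hence $(\Delta v)^2\geq(2\sigma)^{-n}D_Q/(C\ell)$ during the pause, and
\[
C\,\E(I_Q)\geq\tau_n(2\sigma)^{-n}D_Q/\ell=2^{-n/2}D_Q\geq D_Q^2/\tau_n .
\]
This proves \eqref{poincare}.

Call a block of generation $n$ \emph{good} if $D_Q\leq\kappa\sigma^n\ell$ and if its parent, when $n\geq1$, is good. The block of generation $0$ is good. Call a block \emph{terminal} if it is not good but its parent is. At a time which belongs to $I_Q$ for infinitely many good blocks, we have $u=0$. There remain two kinds of times.

\emph{Times in $I_Q$, with $Q$ terminal.} Here $\kappa\sigma^n\ell<D_Q\leq\kappa\sigma^{n-1}\ell$. So \eqref{poincare} gives $C\,\E(I_Q)\geq\sigma^{2n}\ell^2/\tau_n=2^{-n}\tau_n$. On $I_Q$, the H\"older continuity of $\Phi$ and \eqref{chibound} give
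\[
|\Delta F|\leq Cd\,(|u|/\ell)^\gamma\leq Cd\,2^{-n},\qquad |B|\leq Cd^{3/2}|u|/\ell\leq Cd\,2^{-n}.
\]
Thus $\int_{I_Q}(|\Delta F|+|B|)\leq Cd\,\E(I_Q)$. These intervals are disjoint, so they contribute at most $Cd\,\E(W_j)$ in total.

\emph{Times in $I_Q$, with $Q$ good, outside the intervals of the children of $Q$.} Here $K$ is in a flank of $Q$, or at its midpoint, or outside $Q$ if $n=0$. Since $|u|\leq\kappa\sigma^n\ell$, the segment between $K$ and $\tilde K$ is covered by flanks of generation at most $n+1$ and by the complement of the block of generation $0$. So $F$ is constant on this segment and $\Delta F=0$. On the segment we also have $|(\Omega^2)'|\leq C(2\sigma)^{-n}/\ell$ and, by \eqref{z}, $|(z^2)'|\leq C/\ell$. Hence $\chi$ is Lipschitz there, with constant $Cd^{3/2}(2\sigma)^{-n}/\ell^2$. By \eqref{poincare}, the integral of $|B|$ over these times is at most
\[
Cd^{3/2}(2\sigma)^{-n}\ell^{-2}|I_Q|^2\,\E(I_Q)\leq C\sqrt d\,\sigma^n\,\E(I_Q).
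\]
The intervals of a given generation are disjoint and $\sum_n\sigma^n<\infty$, which concludes the proof.
\end{proof}

A large shift makes the producer miss the long pause.

\begin{lem}\label{lem:large}
If $\kappa\ell<D\leq5\ell$, then $\Lambda_j\leq0$. If $D>5\ell$, then
\[
\Lambda_j\leq\frac{1+o(1)}{1+\eta}\,\frac N2\,e^{-rt_j}\frac{m_j}{k_j}\,u_{t_j}^2 .
\]
\end{lem}

\begin{proof}
By \eqref{osc}, $u$ has a constant sign on $W_j$, and $|u|=D-o(1)\ell$ there. We first show that
\begin{equation}\label{gain}
\int_{W_j}(|\Delta F|+|B|)\,dt\leq C\sqrt d\,\ell+(1+o(1))\,m_jD .
\end{equation}
The integrand vanishes unless $K$ lies in $\Gamma_j$ or in one adjacent interval of length $D$. This lasts at most $C\ell/\sqrt d+(1+o(1))D/w_j$. During this time, by \eqref{chibound},
\[
|\Delta F|+\Big|\int_K^{\tilde K}\chi\Big|\leq m_jw_j+Cd^{3/2}=(1+o(1))\,m_jw_j .
\]
The remaining term $|u|\chi(\tilde K)$ is at most $Cd^{3/2}D/\ell$, and it vanishes unless $\tilde K\in\Gamma_j$. If $D\leq5\ell$, its integral is thus at most $Cd\,\ell$. If $D>5\ell$, the condition $\tilde K\in\Gamma_j$ confines $K$ to an interval of length $4\ell$ outside $\Gamma_j$. This lasts at most $C\ell$, and the integral is at most $Cd^{3/2}D$. Hence \eqref{gain} holds.

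Suppose that $D\leq5\ell$, so that the right-hand side of \eqref{gain} is at most $C\sqrt d\,\ell$. Consider the times at which $K\in[k_j+\ell,k_j+\frac32\ell]$ if $u>0$, and those at which $K\in[k_j-\frac12\ell,k_j]$ if $u<0$. They last at least $\ell/C$, and at these times $\Omega(\tilde K)^2-\Omega(K)^2\geq\kappa/2$. By \eqref{zw}, this implies $\Delta v\geq1/C$. Hence $\int_{W_j}(\Delta v)^2\geq\ell/C$, and $\Lambda_j\leq0$.

Suppose now that $D>5\ell$. During the long pause, $v(K)=0$ and $\tilde K\notin\Gamma_j$, so $\Delta v=(1+o(1))w_j$. Recall that $w_j^2T_j=(1+\eta)m_jk_j/N$, and note that $\sqrt d\,\ell=o(1)\,m_jk_j/N$. With \eqref{gain}, we get
\[
\Lambda_j\leq e^{-rt_j}m_j\Big((1+o(1))\,|u_{t_j}|-(1+\eta-o(1))\frac{k_j}{2N}\Big).
\]
We conclude with the inequality $x-y\leq x^2/(4y)$, valid for $y>0$.
\end{proof}

\begin{prop}\label{prop:nash}
For $d$ small and then $N$ large, $K/N$ is the unique maximizer of $J_K$ on $\mathcal A$.
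\end{prop}

\begin{proof}
Let $t\in(t_{j-1},t_j]$. By \eqref{times}, we have $K^\circ_t=k_j+o(1)$ and $K^\circ_t\leq(1+o(1))k_j$. Therefore
\[
\frac{m_j}{k_j}\leq(1+o(1))(t_j-t_{j-1})\frac{\pi(K_t^\circ)}{K_t^\circ}.
\]
We also have $m_j/k_j\leq C$ and $u_{t_j}^2\leq(1+\sqrt d)\,u_t^2+C\sqrt d\int_{t_{j-1}}^{t_j}\dot u^2$. We average over $t$, sum over $j$ and use \eqref{hardy}, to get
\[
\sum_je^{-rt_j}\frac{m_j}{k_j}u_{t_j}^2\leq(1+o(1))\av{\frac{\pi(K^\circ)}{K^\circ}u^2}+C\sqrt d\,\|u\|^2\leq(1+o(1))\|u\|^2 .
\]
Inserting Lemmas \ref{lem:small} and \ref{lem:large} in \eqref{reduction}, we obtain
\[
0\leq\frac N2\Big(\frac{1+o(1)}{1+\eta}-1+d\Big)\|u\|^2 .
\]
The bracket is negative for $d$ small and $N$ large, so $u=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (ii)]
By Proposition \ref{prop:nash} and Lemma \ref{lem:bill}, letting $N\to\infty$ and then $d\to0$,
\[
\limsup_{N\to\infty}V_N^\gamma\leq\V(1/2)+C_0(\eta+e^{-rt_*}).
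\]
We let $\eta\to0$ and $k_*\to k_\infty$, so that $t_*\to\infty$. The lower bound is in Proposition \ref{prop:easy}, and $\V(1/2)<\V(1)=V_\infty$ by Lemma \ref{lem:path}.
\end{proof}

\begin{rem}
Theorem \ref{thm:margin} holds for every symmetric equilibrium, so the lower bound in Theorem \ref{thm:main} (i) does not depend on who selects it. Part (ii) does use the selection by the planner: the equilibrium we construct is strict, but we do not claim that it is the only one. Asymmetric and closed-loop equilibria are not treated here.
\end{rem}

\end{document}
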